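\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\osc}{\operatorname*{osc}}

\begin{document}
\title{Stochastic Clearing Systems with Advance Information\\ on Multiple Input Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic clearing system in which each of several drifted Brownian inputs is announced some time before it arrives. Let $\eps$ be the coefficient of variation of the weighted input over one economic cycle. Observing the inputs as they arrive is known to save a fraction $\eps^2/2$ of the cost of the best time-based policy. First, we prove that for small $\eps$ the optimal saving with $h\ge1$ cycles of notice is
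\[
\eps^{4/3}\bigl(\alpha\log\min\{h,\eps^{-2/3}\}+O(1)\bigr),
\]
where $\alpha>0$ is the constant of a variational problem that arises from the planar random-field Ising model. Second, we find the optimal saving when the inputs have different notice periods, and attain it by a nested planning policy. Moreover, the same law holds for the delay at a fixed clearing frequency and for compound Poisson inputs. This gives the sharp large-batch asymptotics of the offline optimum in Poisson TCP acknowledgment and in Wagner--Whitin lot sizing with compound Poisson demand.
\end{abstract}

\section{Introduction}

\emph{``It may pay to invest in forecasts of demands for later periods''} \cite{LD86}. How much it pays, and how far ahead the forecasts should reach, are basic questions for any operation that trades a fixed cost against a waiting cost. The simplest such operation is a stochastic clearing system, where random input accumulates and is removed in one batch from time to time. In shipment consolidation the input consists of orders, and a clearing is the dispatch of a truck. Some customers book long before their goods are ready, and others give no warning. The dispatcher would like to know what each kind of notice is worth.

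Wei, \c{C}etinkaya and Cline \cite{WCC19} found the value of information about the \emph{past} in a system with several Brownian inputs. Their instantaneous rate policy (IRP) tracks every input and is optimal among renewal-type policies whose cycles have finite second moment. It saves a fraction $\eps^2/2$ of the cost of the best time-based policy (TP). Here $\eps^2=\sum_i\eps_i^2$ is the squared coefficient of variation of the weighted input over one cycle, and $\eps_i^2$ is the contribution of input $i$.

This paper finds the value of information about the \emph{future}. If input $i$ is announced $h_i$ cycles ahead, the optimal saving over all policies is
\begin{equation}\label{eq:intro}
\alpha\int_1^{\eps^{-2/3}}\Bigl(\sum_{i:\,h_i\ge x}\eps_i^2\Bigr)^{2/3}\frac{dx}{x},
\end{equation}
up to an error $O(\eps^{4/3})$ for each distinct notice period. The constant $\alpha>0$ is absolute.

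A rough calculation explains the formula. Moving one clearing epoch by $x$ costs about $x^2$, and with a known input it can gain about $\eps\sqrt{x}$. The net gain is of order $\eps^{4/3}$. Moving $\ell$ consecutive epochs gradually by $x$ costs about $x^2/\ell$ and can gain about $\eps\sqrt{\ell x}$. The best choice is $x\approx\ell\eps^{2/3}$, and the gain \emph{per cycle} is again of order $\eps^{4/3}$. Every dyadic scale $\ell$ thus contributes equally, until $\ell$ exceeds the notice or $x$ reaches a full cycle.

\subsection{Related Work}

Clearing systems and their cost models were developed in \cite{St74,St77}, and optimal dispatching of a Poisson input in \cite{Ro69}. For their use in shipment consolidation see \cite{CL00,WCC19}. In these papers the dispatcher sees nothing ahead. Advance demand information is studied for inventory systems in \cite{HZ95,GO01} and for time-based consolidation in \cite{RK22}. That work concerns the structure and the evaluation of policies.

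With unlimited notice, the clearing problem is the time reversal of the lot-size problem of Wagner and Whitin \cite{WW58}. Forecast horizons for that problem have a large literature, surveyed in \cite{CHS02}. It includes numerical studies \cite{LM75} and worst-case bounds on the error caused by a finite horizon \cite{LD86}. We know of no earlier asymptotic formula for the expected value of a given horizon under random demand.

In computer science the single-input problem is called TCP acknowledgment. For Poisson arrivals, \cite{MPRS24} bounds the ratio of the expected online and offline costs by a constant. Lu, Ren and Liu \cite{LRL26} express the offline cost by a convergent expansion and show that the worst ratio, about $1.409$, occurs at a light load. Corollary~\ref{cor:poisson} gives the asymptotics of their ratio at heavy loads. Lookahead has also been analyzed for admission control \cite{SSX14,Br26}, and for a batch server, where it closes the gap to the offline optimum exponentially fast \cite{CCSACS26}.

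Our analysis leads to the problem of a curve with Dirichlet energy in a Brownian potential. This problem is a linearization of the planar random-field Ising model, and its logarithmic divergence goes back to \cite{LS89,DW23}. Otto, Palmieri and Wagner \cite{OPW25} proved that the constant $\alpha$ exists and is positive. Otto and Palmieri \cite{OP26} obtained a bounded remainder for a continuum version, and Proposition~\ref{prop:block} is the counterpart needed here. We borrow the shift argument of \cite{DEHP24,DEP25} and the ordering and binning of boundary values from \cite{OPW25}. In those papers the whole potential is visible. Here the potential is periodic, its components become visible at different times, and the bounds must cover every policy that respects these times.

\subsection{Contributions}

The paper makes four contributions.
\begin{enumerate}
\item We reduce the clearing problem with advance information, with errors of lower order in both directions, to the control of a path in independent periodic Brownian bridges.
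\item We prove \eqref{eq:intro} (Theorem~\ref{thm:main}). One cycle of notice is already worth an order of magnitude more than the IRP saving. Yet any fixed number of cycles captures a vanishing share of the value of perfect information as $\eps\to0$. The value saturates only at about $\eps^{-2/3}$ cycles.
\item We propose a nested planning policy (NPP) that attains \eqref{eq:intro}. To the same accuracy, it minimizes the average weighted delay rate at a fixed clearing frequency.
\item We transfer the law to compound Poisson inputs. For Poisson orders with economic batch size $Q$, perfect information saves a fraction $(\alpha/3)Q^{-2/3}\log Q+O(Q^{-2/3})$ of the cost, and the relevant horizon is $Q^{1/3}$ cycles.
\end{enumerate}

Section~\ref{sec:problem} sets up the model and the two criteria. Section~\ref{sec:cost} treats average cost, Section~\ref{sec:service} service performance, and Section~\ref{sec:poisson} compound Poisson inputs. Section~\ref{sec:concl} concludes. One concentration estimate is proved in the Appendix.

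\section{Problem Description}\label{sec:problem}

The cumulative input of type $i=1,\dots,n$ is $Y_i(t)=D_it+\sigma_iB_i(t)$, where $D_i,\sigma_i>0$ and the $B_i$ are independent standard Brownian motions. A unit of type $i$ costs $\omega_i>0$ per unit time from its arrival until the next clearing. A clearing costs $A_D$ and removes everything that has arrived. Per-unit transport costs are paid under every policy and are omitted. Put
\[
\mu=\sum_{i=1}^n\omega_iD_i,\qquad T=\sqrt{\frac{2A_D}{\mu}},\qquad
\eps_i=\frac{\omega_i\sigma_i}{\mu\sqrt T},\qquad \eps^2=\sum_{i=1}^n\eps_i^2 .
\]
The best TP has cycle length $T$ and average cost $\mu T$. The best IRP has average cost $\mu T(1-\eps^2/2)$ \cite{WCC19}.

From now on, time is measured in units of $T$ and cost in units of $2A_D$. A clearing then costs $1/2$, and after Brownian rescaling the weighted input is
\[
X(t)=t+W(t),\qquad W(t)=\sum_{i=1}^n\eps_iB_i(t).
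\]
Fix a \emph{notice vector} $h\in[0,\infty]^n$. Let $\mathcal F_t$ be generated by the path of each input $i$ on $[0,t+h_i]$, together with independent randomization. A \emph{policy with notice $h$} is an increasing sequence of $(\mathcal F_t)$-stopping times $\tau_k\to\infty$, with $\tau_0=0$. No renewal structure is assumed.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We assume that $\eps$ is below a small absolute constant $\eps_0$, and we write $\eta=\eps^{1/6}$.

\subsection{Average Cost Criterion}

Let $\tau(s)$ be the last epoch in $[0,s]$. The cost up to time $t$ and the average cost are
\[
\Cost_t=\tfrac12\#\{k\ge1:\tau_k\le t\}+\int_0^t\bigl(X(s)-X(\tau(s))\bigr)ds,
\qquad AC=\limsup_{t\to\infty}\frac{\E\Cost_t}{t}.
\]
The best TP has $AC=1$. The \emph{value of the notice} is $V(h)=1-\inf AC$, where the infimum is over all policies with notice $h$. We compare it with
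\[
\Lambda(h)=\int_1^{\eps^{-2/3}}\Bigl(\sum_{i:\,h_i\ge x}\eps_i^2\Bigr)^{2/3}\frac{dx}{x}.
\]
This integral is insensitive to rounding. Let $\hat h_i=\min\{\max\{h_i,1\},\eps^{-2/3}\}$. If each number $\ell(i)\ge1$ is within a factor $K$ of $\hat h_i$, then monotonicity and the substitution $x\mapsto Kx$ give
\begin{equation}\label{eq:round}
\Bigl|\int_1^\infty\Bigl(\sum_{i:\,\ell(i)\ge x}\eps_i^2\Bigr)^{2/3}\frac{dx}{x}-\Lambda(h)\Bigr|\le\eps^{4/3}\log K .
\end{equation}

\subsection{Service Performance Criterion}

As in \cite{WCC19}, service is measured by the average weighted delay rate
\[
AWDR=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\bigl(X(s)-X(\tau(s))\bigr)ds ,
\]
and policies are compared at equal clearing frequency $\lim_t t^{-1}\E\#\{k:\tau_k\le t\}$. Since $A_D$ plays no role in this criterion, we may choose it so that the prescribed frequency is $1$ in our units.

\section{Average Cost Model}\label{sec:cost}

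Subsection~\ref{sub:phase} replaces the clearing system by a model for the phases of its epochs. Subsections~\ref{sub:scales} and~\ref{sub:block} separate the scales in that model and compute the value of one planning block. Subsection~\ref{sub:npp} introduces the NPP, and Subsection~\ref{sub:opt} proves that no policy does substantially better.

We use three standard facts on Gaussian processes \cite{AT07}: Dudley's entropy bound, the Borell--TIS inequality, and the Sudakov--Fernique inequality. The last says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

\subsection{A Phase Model for the Clearing Epochs}\label{sub:phase}

For $1\le p<\infty$, let $\beta_p$ be a Brownian bridge on $[0,p]$, extended periodically to $\R$. Let $\beta_\infty$ be a two-sided Brownian motion. For every real $x$,
\begin{equation}\label{eq:beta}
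\beta_p(x+\cdot)-\beta_p(x)\overset{d}{=}\beta_p(\cdot),\qquad
|x|-x^2/p\le\E\beta_p(x)^2\le|x| .
\end{equation}

The \emph{phase model} with period $p$ and horizon $N$ has independent potentials $f_k^i$, for $k\le N$ and $i\le n$, where $f_k^i$ is distributed as $s_i\beta_p$ and $s_i=\eps_i/\eps$. For a set $I$ of inputs, $f_k^I=\sum_{i\in I}f_k^i$ is distributed as $s_I\beta_p$, where $s_I^2=\sum_{i\in I}s_i^2\le1$. For a \emph{path} $u=(u_0,\dots,u_N)$ with $u_0=0$, put
\[
H^I(u)=\sum_{k=1}^Nf_k^I(u_k),\qquad \En(u)=\frac12\sum_{k=1}^N(u_k-u_{k-1})^2,\qquad J^I=H^I-\En .
\]
We omit $I$ when it is the set of all inputs.

A \emph{random path} may depend on the potentials in any way, subject to $\E\En(u)<\infty$. It has \emph{range $\rho$ for input $i$} if, for every $k$, $(u_0,\dots,u_k)$ is independent of $(f_j^i)_{j>k+\rho}$. It is \emph{$h$-feasible} if each $u_k$ is a function of independent randomization and of the $f_j^i$ with $j\le k-1+h_i$.

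The first lemma allows us to limit the size of the steps of a path.

\begin{lem}\label{lem:track}
Let $y$ be a path with $y_j-y_{j-1}=x_j+x_j'$. Define a path $u$ by letting $u_j$ be the point of $[u_{j-1}-\eta,u_{j-1}+\eta]$ nearest to $y_j$. Then, for any bounded functions $b_j$,
\[
2\En(u)\le\sum_jx_j^2+2\eta\sum_j|x_j'|,\qquad
\sum_j|b_j(u_j)-b_j(y_j)|\le2\eta\En(u)+\eta^{-3}\sum_j\|b_j\|_\infty^2 .
\]
\end{lem}

\begin{proof}
The step $u_j-u_{j-1}$ minimizes $x^2+2\eta|y_j-u_{j-1}-x|$. Comparing it with $x=x_j$ gives
\[
(u_j-u_{j-1})^2+2\eta|y_j-u_j|\le x_j^2+2\eta|x_j'|+2\eta|y_{j-1}-u_{j-1}| .
\]
Summing proves the first claim. If $u_j\ne y_j$, the step has size $\eta$, so there are at most $2\En(u)/\eta^2$ such indices. Each contributes at most $2\|b_j\|_\infty\le\eta^3+\eta^{-3}\|b_j\|_\infty^2$ to the second sum.
\end{proof}

\begin{prop}\label{prop:reduce}
There are numbers $\gamma_\pm=1+O(\eta)$ with the following properties. Put $p_\pm=(\gamma_\pm/\eps)^{2/3}$.
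\begin{enumerate}
\item[(i)] For every policy with notice $h$ and $\E\Cost_N<\infty$, there is a random path $u$ in the phase model with period $p_-$ such that
\[
N-\E\Cost_N\le\gamma_-^{-1/3}\eps^{4/3}\,\E J(u)+C\eps^{3/2}N+C .
\]
Its steps are at most $p_-$ in size, and it has range $h_i+2$ for each input $i$.
\item[(ii)] For every $h$-feasible path $u$ in the phase model with period $p_+$, there is a policy on $[0,N]$ with notice $h$ such that
\[
N-\E\Cost_N\ge\gamma_+^{-1/3}\eps^{4/3}\,\E J(u)-C\eps^{3/2}N-C .
\]
It clears at $N$, its cycles have length at most $2$, and it uses each input only on intervals $[j-1,j]$ that have been announced in full.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{An identity for the saving.} Extend the $B_i$ independently to negative times. Consider epochs $0=t_0<\dots<t_K=N$ with $\E K<\infty$, and put
\[
\Delta_k=t_{k+1}-t_k,\qquad v_k=\Delta_k-1,\qquad S=\sum_kv_k^2 .
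\]
The cycle that starts at $t_k$ costs $\Delta_k+v_k^2/2+\int_{t_k}^{t_{k+1}}(W(t)-W(t_k))dt$. Take a grid of mesh one, independent of the inputs, and let $[t]$ be the last grid point not after $t$. Since $\int_0^N(W(t)-W([t]))dt$ has mean zero,
\begin{equation}\label{eq:saving}
N-\E\Cost_N=\E\Bigl[\sum_k\xi_k-\frac S2\Bigr],\qquad
\xi_k=\int_{t_k}^{t_{k+1}}\bigl(W(t_k)-W([t])\bigr)dt .
\end{equation}
Let $b$ be $W$ minus its linear interpolation on the grid. The interpolation at $s$ equals $\int_s^{s+1}W([t])dt$. Hence
\begin{equation}\label{eq:xi}
|\xi_k|\le\Delta_ko_k,\qquad|\xi_k-b(t_k)|\le|v_k|\,o_k,
\end{equation}
where $o_k$ is the oscillation of $W$ on $[t_k-1,\,t_k+\max\{1,\Delta_k\}]$. If $t_k\in[j,j+1)$, then
\[
o_k\le\eps Z_j\max\{1,\Delta_k\}^{2/3},\qquad
Z_j=\eps^{-1}\sup_{x\ge1}x^{-2/3}\osc_{[j-1,\,j+1+x]}W .
\]
The law of $Z_j$ does not depend on $j$ or $\eps$, and it has all moments.

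Between grid points, $b$ consists of independent Brownian bridges multiplied by $\eps$. From them we shall form independent copies $b_j$ of $\eps\beta_1$, each a sum of independent contributions of the inputs. For $p=(\gamma/\eps)^{2/3}$, the functions $f_j(x)=\gamma^{1/3}\eps^{-4/3}b_j(x/p)$ define a phase model with period $p$, and
\begin{equation}\label{eq:scale}
\sum_jb_j(u_j)-\gamma\En(u)=\gamma^{-1/3}\eps^{4/3}J(pu).
\end{equation}
It therefore suffices to compare the saving with the left side of \eqref{eq:scale}.

\emph{Proof of (i).} Add a clearing at $N$, at a cost of at most $1/2$. Use the grid $g_j=j-\theta$, where $\theta$ is uniform on $[0,1)$ and independent of everything else. Let $\pi_j(x)$ be the point of $[g_{j-1},g_j)$ congruent to $x$ modulo one, and put $b_j(x)=b(\pi_j(x))-b(\pi_j(0))$. By \eqref{eq:beta}, given $\theta$ these are independent copies of $\eps\beta_1$. Define $y_0=0$, and
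\[
y_j=t_k-k\quad\text{if }g_j\in(t_k,t_{k+1}],\qquad 1\le j\le N .
\]

We compare $\xi_k$ with the sum of $b(\pi_j(y_j))$ over the grid points of cycle $k$, averaging over $\theta$ only. With probability $(1-\Delta_k)_+$ there is no such point. Otherwise the first one contributes exactly $b(t_k)$. The expected number of further points is $(v_k)_+$, and each contributes at most $o_k$ in absolute value. By \eqref{eq:xi}, the mean absolute difference is at most
\[
2o_k|v_k|\min\{\Delta_k,1\}\le\eta v_k^2+C\eps^{3/2}(1+Z_j^6)\min\{\Delta_k,1\},\qquad t_k\in[j,j+1).
\]
This is Young's inequality, applied to $4\eps Z_j|v_k|\min\{\Delta_k,1\}$ if $\Delta_k\le2$, and to $4\eps Z_jv_k^{5/3}$ if $\Delta_k>2$. The numbers $\min\{\Delta_k,1\}$ with $t_k\in[j,j+1)$ sum to at most $2$. Since $\E b(\pi_j(0))=0$, we obtain
\begin{equation}\label{eq:noise}
\E\sum_k\xi_k\le\E\sum_jb_j(y_j)+\eta\E S+C\eps^{3/2}N .
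\end{equation}

The step $y_j-y_{j-1}$ is the sum of the $v_k$ over the cycles that end in $[g_{j-1},g_j)$. Let $x_j$ be the first term, or zero if there is none, and let $x_j'$ be the rest. Then $\sum x_j^2\le S$. A cycle that contributes to some $x_j'$ lies between two consecutive grid points, which has probability $(1-\Delta_k)_+\le|v_k|$. Thus $\E\sum|x_j'|\le\E S$.

Let $u$ be the path of Lemma~\ref{lem:track}. It satisfies $2\E\En(u)\le(1+2\eta)\E S$. Combining \eqref{eq:saving}, \eqref{eq:noise} and that lemma,
\[
N-\E\Cost_N\le\E\Bigl[\sum_jb_j(u_j)-(1-6\eta)\En(u)\Bigr]+C\eps^{3/2}N+\tfrac12 .
\]
Take $\gamma_-=1-6\eta$. The steps of $u$ are at most $\eta\le1$. The vector $(u_0,\dots,u_k)$ is determined by $\theta$ and $\mathcal F_k$, while $b_j$ uses only $\theta$ and increments after time $j-2$. This gives the stated range.

\emph{Proof of (ii).} Use the integer grid, and write $\{x\}$ for the fractional part of $x$. With $\theta$ uniform and independent as before, put
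\[
b_j(x)=b(j-1+\{\theta+x\})-b(j-1+\theta).
\]
These potentials, and their components, are independent of $\theta$. Apply the given rule to them, divide the resulting path by $p_+$, and call the result $y$. Let $u$ be the path of Lemma~\ref{lem:track}, with $x_j'=0$. Then $\En(u)\le\En(y)$, the path $u$ is independent of $\theta$, and $u_j$ is known at time $j-1$.

Put $\phi_j=\{\theta+u_j\}$ and $d_j=u_{j+1}-u_j$. The policy clears at the times $m_j=j-1+\phi_j$, $1\le j\le N$, and at $N$. We have $m_{j+1}-m_j=1+d_j$ except in the following two cases, which we call \emph{wraps}.
\begin{itemize}
\item If $\phi_j+d_j<0$, add a clearing at time $j$. The two resulting cycles have deviations $-\phi_j$ and $\phi_j+d_j$ from length one. Their squares sum to at most $d_j^2$.
\item If $\phi_j+d_j\ge1$, then $m_{j+1}-m_j=d_j$, and we omit $m_{j+1}$. This cannot happen twice in a row. It lengthens the next cycle by $d_j$. Unless that cycle is the last, its deviation was at most $\eta$, so its squared deviation grows by at most $3\eta|d_j|$.
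\end{itemize}
All cycles have length at most $2$, and each unit interval contains at most two epochs. Given $u$, a wrap occurs at $j$ with probability $|d_j|$. Allowing for the first and last cycles,
\[
\E S\le2+2(1+3\eta)\E\En(u).
\]
By \eqref{eq:xi}, $\E\sum_k|\xi_k-b(t_k)|\le\eta\E S+C\eps^2N/\eta$. At an added epoch, $b$ vanishes. For an omitted epoch, put $\lambda=\eps^{5/6}$ and use $|b|\le\lambda+b^4/\lambda^3$:
\[
\E\bigl[|b(m_{j+1})|\,;\text{ wrap at }j\bigr]\le\lambda\E|d_j|+C\eps^4/\lambda^3\le\eta\E d_j^2+C\eps^{3/2}.
\]
Finally, $\E b(m_j)=\E b_j(u_j)$. Inserting these bounds and Lemma~\ref{lem:track} in \eqref{eq:saving} gives
\[
N-\E\Cost_N\ge\E\Bigl[\sum_jb_j(y_j)-(1+C\eta)\En(y)\Bigr]-C\eps^{3/2}N-C .
\]
The constant does not depend on the rule, and we take $\gamma_+=1+C\eta$.
\end{proof}

\subsection{Separating the Scales}\label{sub:scales}

In this subsection we fix $p\in[1,\infty]$ and any set $I$ of inputs, and we drop the superscript $I$. For a block of length $M$, define
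\[
F_M(a,b)=\max\Bigl\{\sum_{k=1}^M\Bigl(f_k(u_k)-\tfrac12(u_k-u_{k-1})^2\Bigr):u_0=a,\ u_M=b\Bigr\},
\qquad P_M=\E F_M(0,0).
\]

\begin{lem}\label{lem:conc}
If $M$ is a power of two and $q\ge2$, then
$\bigl\|\sup_{a,b\in[0,M]}|F_M(a,b)-P_M|\bigr\|_{L^q}\le CqM$.
\end{lem}

\begin{proof}
See the Appendix, which also shows that maximizing paths exist and have all moments.
\end{proof}

Let $\ell$ be a power of two, and let $N=\ell m$. For a path $u$, define its nodes, its changes of slope, and its total bending at scale $\ell$ by
\[
a_j=\frac{u_{j\ell}}{\ell},\qquad z_j=a_{j+1}-2a_j+a_{j-1},\qquad\kappa_\ell(u)=\ell\sum_{j=0}^{m-1}|z_j|,
\]
with $a_j=0$ for $j<0$. Let $\Pi_\ell u$ be the linear interpolation of $u$ between multiples of $\ell$, and let
\[
G_\ell(u)=\max\{J(w):w=u\text{ on }\ell\Z\}.
\]
Block $j$ consists of the sites $(j-1)\ell<k\le j\ell$. Write $H_j(x,y)$ for the sum of its potentials along the straight line from height $\ell x$ to height $\ell y$. Thus $H(\Pi_\ell u)=\sum_jH_j(a_{j-1},a_j)$.

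The next lemma says that a path can select unusually good or bad blocks only by bending.

\begin{lem}\label{lem:select}
Let $u$ be a random path, and put $\mathcal R=N+\E\kappa_\ell(u)$.
\begin{enumerate}
\item[(a)] $\E\bigl|G_\ell(u)-J(\Pi_\ell u)-mP_\ell\bigr|\le C\mathcal R$.
\item[(b)] For any random variables $x_j,y_j$,
\[
\E\sum_j|H_j(a_{j-1},a_j)-H_j(x_j,y_j)|\le C\mathcal R+C\ell\,\E\sum_j\bigl(|x_j-a_{j-1}|+|y_j-a_j|\bigr).
\]
\item[(c)] If $\ell\ge p$, or if $u$ has range $3\ell$ for every $i\in I$, then $\E H(\Pi_\ell u)\le C\mathcal R$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $R_j(x,y)$ be the optimal value of block $j$ with endpoints $\ell x$ and $\ell y$, minus the value of the straight line. Then $G_\ell(u)-J(\Pi_\ell u)=\sum_jR_j(a_{j-1},a_j)$, and the pairs $(R_j,H_j)$ are independent over $j$.

Adding an affine function to a path changes its energy by an amount that depends only on the endpoints. By \eqref{eq:beta}, the field $R_j$ and the increments of $H_j$ are therefore invariant in law under translations of $\R^2$. The Gaussian field $H_j/\ell$ has increment variance at most $|x-x'|+|y-y'|$, so its oscillation on a unit square has Gaussian tails. Together with Lemma~\ref{lem:conc}, this shows that every unit square $U$ satisfies
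\begin{equation}\label{eq:cell}
\E\exp\Bigl(\frac c\ell\Bigl(\sup_U|R_j-P_\ell|+\osc_UH_j\Bigr)\Bigr)\le2 .
\end{equation}

We use the following counting bound. Let $d\le3m$, and let $\Theta_\nu\ge0$, $\nu\in\Z^d$, be random variables with $\E e^{c\Theta_\nu}\le e^{C_0(m+|\nu|_1)}$. Jensen's inequality gives
\[
\E\sup_\nu\bigl(c\Theta_\nu-(C_0+1)|\nu|_1\bigr)\le\log\sum_\nu e^{C_0m-|\nu|_1}\le Cm .
\]
Hence $\E\Theta_\nu\le C(m+\E|\nu|_1)$ for every \emph{random} index $\nu$.

For (a), let $\nu$ list the second differences of the integers $\lfloor a_j\rfloor$. It determines these integers, and $|\nu|_1\le\sum_j|z_j|+2m$. Let $\Theta_\nu$ be the sum over $j$ of $\sup|R_j-P_\ell|/\ell$ on the unit square with lower corner $(\lfloor a_{j-1}\rfloor,\lfloor a_j\rfloor)$. For fixed $\nu$ the terms are independent, so \eqref{eq:cell} and the counting bound apply.

For (b), append to $\nu$ the integers $\lfloor x_j\rfloor-\lfloor a_{j-1}\rfloor$ and $\lfloor y_j\rfloor-\lfloor a_j\rfloor$. For fixed $\nu$, the $j$th difference divided by $\ell$ is bounded by two oscillations on unit squares plus the absolute value of a centered Gaussian variable. The variance of that variable is at most the sum of the absolute values of the two appended integers. The counting bound applies again.

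For (c), first let $\ell\ge p$. Then $H_j(x,y)/\ell$ has variance at most $p/(4\ell)\le1$ at every point. So the proof of (a) works with $|H_j|$ in place of $|R_j-P_\ell|$. In the other case, extrapolate linearly from earlier nodes:
\[
x_j=a_{j-4}+3(a_{j-4}-a_{j-5}),\qquad y_j=a_{j-4}+4(a_{j-4}-a_{j-5}).
\]
For each $i\in I$, the pair $(x_j,y_j)$ is independent of the potentials of input $i$ in block $j$. Hence $\E H_j(x_j,y_j)=0$. Also $|x_j-a_{j-1}|+|y_j-a_j|\le C(|z_{j-4}|+\dots+|z_{j-1}|)$, and (b) finishes the proof.
\end{proof}

Bending can be paid for by smoothing the path. Let $L\ge\ell$ be a power of two that divides $N$. Call a node $0<j<m$ \emph{free} if $j\ell\notin L\Z$. Let $u^\sharp$ be the piecewise linear path whose nodes are $a_j+z_j/4$ for free $j$, and $a_j$ otherwise.

\begin{lem}\label{lem:smooth}
Every random path satisfies $\kappa_\ell(u^\sharp)\le2\kappa_\ell(u)$ and
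\begin{align}
\E J(\Pi_\ell u)+\frac\ell8\,\E\sum_{j\text{ free}}z_j^2&\le\E J(u^\sharp)+C\bigl(N+\E\kappa_\ell(u)\bigr),\label{eq:s1}\\
\kappa_\ell(u)&\le3\ell\sum_{j\text{ free}}|z_j|+\frac\ell L\,\kappa_L(u).\label{eq:s2}
\end{align}
If $L=N$ and $|u_N|\le N^2/\ell$, then for every $K\ge0$ there is a constant $C_K$, depending only on $K$, such that
\begin{equation}\label{eq:s3}
\E J(\Pi_\ell u)+K\,\E\kappa_\ell(u)\le\min\bigl\{\E J(u^\sharp),\ \E G_\ell(u^\sharp)-mP_\ell\bigr\}+C_KN .
\end{equation}
\end{lem}

\begin{proof}
Let $e_j=z_j$ at free nodes and $e_j=0$ elsewhere. The changes of slope of $u^\sharp$ are $z_j+(e_{j+1}-2e_j+e_{j-1})/4$, which gives the first claim. Summation by parts gives
\[
\En(u^\sharp)-\En(\Pi_\ell u)=-\frac\ell4\sum_je_j^2+\frac\ell{32}\sum_j(e_j-e_{j-1})^2\le-\frac\ell8\sum_je_j^2 .
\]
Lemma~\ref{lem:select}(b) bounds $\E|H(\Pi_\ell u)-H(u^\sharp)|$, and \eqref{eq:s1} follows.

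Within a block of length $L$, the first and last slopes of $\Pi_\ell u$ each differ from the mean slope by at most the sum of the free $|z_j|$ in that block. The changes of these mean slopes sum in absolute value to $\kappa_L(u)/L$. This proves \eqref{eq:s2}.

For $L=N$, the last term of \eqref{eq:s2} is $\ell|u_N|/N\le N$. Any fixed multiple of $\kappa_\ell(u)$ is then at most $(\ell/8)\sum_{\text{free}}z_j^2$ plus a constant times $N$. So \eqref{eq:s3} follows from \eqref{eq:s1} and from Lemma~\ref{lem:select}(a) applied to $u^\sharp$.
\end{proof}

\subsection{The Value of a Planning Block}\label{sub:block}

Let $P_M^*$ be the value of $P_M$ when the potentials are standard two-sided Brownian motions. By \cite[Theorem 2]{OPW25}, the limit
\begin{equation}\label{eq:alpha}
\alpha=\lim_{M\to\infty}\frac{P_M^*}{M\log M},
\end{equation}
taken along powers of two, exists and lies in $(0,\infty)$. This is the constant in \eqref{eq:intro}.

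\begin{prop}\label{prop:block}
For every set $I$ of inputs and every power of two $M\le2p$,
\[
\bigl|P_M^I/M-\alpha s_I^{4/3}\log M\bigr|\le C .
\]
\end{prop}

\begin{proof}
First let $p=\infty$ and $s_I=1$. Let $\ell$ and $m$ be powers of two, and let $N=\ell m$. Denote by $\mathcal L$ the set of paths with $u_N=0$ that are linear between multiples of $\ell$. If $u,u'\in\mathcal L$ and $d_j=a_j-a_j'$, we claim that
\begin{equation}\label{eq:metric}
\sum_k|u_k-u_k'|\le\ell^2\sum_j|d_j|\le\sum_k|u_k-u_k'|+\ell^2\sum_{j=1}^{m-1}|z_j-z_j'| .
\end{equation}
Give each end site of a block weight $1/2$. By convexity, block $j$ contributes at most $\ell^2(|d_{j-1}|+|d_j|)/2$ to the left side. Equality holds unless $d_{j-1}d_j<0$, and then the deficit is at most $\ell^2|d_j-d_{j-1}|$. In that case $u-u'$ has a zero inside the block, and its slope must change sign before the next zero. So $|d_j-d_{j-1}|$ is at most the total change of slope between these two zeros. These intervals are disjoint, which proves \eqref{eq:metric}.

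The left side of \eqref{eq:metric} is the variance of $H(u)-H(u')$. The middle is the increment variance of $\ell\sum_j\tilde B_j(a_j)$, where the $\tilde B_j$ are new independent two-sided Brownian motions. The expected maximum of $\ell\sum_j\tilde B_j(a_j)-\En(u)$ over $\mathcal L$ is $\ell P_m^*$. The Sudakov--Fernique inequality therefore gives
\begin{equation}\label{eq:SF}
\E\max_{\mathcal L}J\le\ell P_m^*\le\E\max_{\mathcal L}\Bigl(J(u)+\ell\sum_{j=1}^{m-1}\tilde B_j(z_j)\Bigr)\le\E\max_{\mathcal L}(J+\kappa_\ell)+CN .
\end{equation}
The last step uses $\E\max_z(\tilde B_j(z)-|z|)<\infty$.

Apply \eqref{eq:s3} to a maximizer of $J+\kappa_\ell$ on $\mathcal L$. Since $G_\ell(u^\sharp)\le F_N(0,0)$, \eqref{eq:SF} gives $\ell P_m^*\le P_N^*-mP_\ell^*+CN$. Conversely, let $u$ attain $F_N(0,0)$. By Lemma~\ref{lem:select}(a), \eqref{eq:s3} and \eqref{eq:SF},
\[
P_N^*=\E G_\ell(u)\le mP_\ell^*+\E J(u^\sharp)+CN\le mP_\ell^*+\ell P_m^*+CN .
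\]
Thus $\psi_r=P_{2^r}^*/2^r$ satisfies $|\psi_{r+r'}-\psi_r-\psi_{r'}|\le C$. It follows that $|\psi_{kr}/k-\psi_r|\le C$ for all $k$. Letting $k\to\infty$ and using \eqref{eq:alpha} gives $|\psi_r-\alpha r\log2|\le C$.

For $p=\infty$ and general $s=s_I$, rescaling the path by $s^{2/3}$ shows that the block value is $s^{4/3}P_M^*$.

For finite $p$, let $\zeta_k$ be independent standard normal variables. By \eqref{eq:beta} and the Sudakov--Fernique inequality,
\begin{equation}\label{eq:force}
P_M^I\le s^{4/3}P_M^*\le\E\max_{u_0=u_M=0}\Bigl(J^I(u)+\frac s{\sqrt p}\sum_k\zeta_ku_k\Bigr)=P_M^I+\frac{s^2(M^2-1)}{12p}.
\end{equation}
To see the equality, condition on $\zeta$ and complete the square. The linear term minus $\En(u)$ equals $\En(g)-\En(u-g)$, for a path $g$ with zero endpoints determined by $\zeta$. By \eqref{eq:beta}, the shift by $g$ does not change the expected maximum. The Green function of the discrete Laplacian has diagonal entries $k(M-k)/M$, so $\E\En(g)=\frac{s^2}{2p}\sum_kk(M-k)/M$. Since $M\le2p$, the error in \eqref{eq:force} is at most $M/6$.
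\end{proof}

\subsection{Nested Planning Policy}\label{sub:npp}

Suppose that some of the inputs are assigned block lengths $\ell(i)\le2p$ that are powers of two. Let $\ell_1<\dots<\ell_r$ be the distinct values. Put $I_t=\{i:\ell(i)\ge\ell_t\}$ and $I_{r+1}=\emptyset$. By Proposition~\ref{prop:block},
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{t=1}^r\frac{P_{\ell_t}^{I_t}-P_{\ell_t}^{I_{t+1}}}{\ell_t}
=\alpha\int_1^\infty\Bigl(\sum_{i:\,\ell(i)\ge x}s_i^2\Bigr)^{2/3}\frac{dx}x+O(r).
\end{equation}
From now on $p$ is finite, and $N\ge2p^2$ is a power of two.

The \emph{nested planning policy} ignores the inputs with $h_i<1$. For every other input, $\ell(i)$ is the largest power of two not exceeding $\min\{h_i,p\}$. Start from the periodic plan $u^{(r+1)}=0$. For $t=r,r-1,\dots,1$, let
\[
u^{(t)}\ \text{maximize }J^{I_t}\text{ among the paths that agree with }u^{(t+1)}\text{ on }\ell_t\Z ,
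\]
with ties broken lexicographically. In words, a long plan is made from the inputs that are announced earliest. Only its checkpoints are kept, and the stretches between them are replanned when more inputs are known. Proposition~\ref{prop:reduce}(ii) turns $u^{(1)}$ into clearing epochs, and the construction is repeated every $N$ time units.

\begin{prop}\label{prop:lower}
The path $u^{(1)}$ is $h$-feasible, and $\E J(u^{(1)})\ge N(\Gamma-Cr)$.
\end{prop}

\begin{proof}
Each maximization splits over blocks, and the blocks are nested. So $u_k^{(1)}$ depends on input $i$ only within the block of length $\ell(i)$ that contains $k$. That block ends no later than $k-1+\ell(i)$, which proves feasibility. The ignored inputs are independent of the path and contribute zero in mean.

By optimality, $J^{I_t}(u^{(t)})=G_{\ell_t}^{I_t}(u^{(t+1)})$ and $J^{I_{t+1}}(u^{(t+1)})=G_{\ell_t}^{I_{t+1}}(u^{(t+1)})$. Apply Lemma~\ref{lem:select}(a) to both. The inputs in $I_t\setminus I_{t+1}$ are independent of $u^{(t+1)}$, so they contribute zero in mean along $\Pi_{\ell_t}u^{(t+1)}$. With $K_t=\E\kappa_{\ell_t}(u^{(t+1)})<\infty$, we get
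\[
\E J^{I_t}(u^{(t)})-\E J^{I_{t+1}}(u^{(t+1)})\ge N\,\frac{P_{\ell_t}^{I_t}-P_{\ell_t}^{I_{t+1}}}{\ell_t}-C(N+K_t).
\]
After summing over $t$, it remains to prove that $K_t\le CN$.

Clearly $K_r=0$. For $t<r$, apply Lemma~\ref{lem:smooth} to $u=u^{(t+1)}$, with $\ell=\ell_t$, $L=\ell_{t+1}$ and $I=I_{t+1}$. The path $u^\sharp$ agrees with $u$ on $L\Z$, so $G_\ell(u^\sharp)\le G_L(u)=G_\ell(u)$. Lemma~\ref{lem:select}(a) then gives $\E J^I(u^\sharp)\le\E J^I(\Pi_\ell u)+C(N+K_t)$, and \eqref{eq:s1} yields
\[
\ell\,\E\sum_{j\text{ free}}z_j^2\le C(N+K_t).
\]
We have $\E\kappa_L(u)=K_{t+1}$ and $\ell/L\le1/2$. By \eqref{eq:s2} and the Cauchy--Schwarz inequality,
\[
K_t\le\tfrac12K_{t+1}+C\sqrt{N(N+K_t)}\le\tfrac12K_{t+1}+\tfrac14K_t+CN .
\]
Hence $K_t\le\frac23K_{t+1}+CN$, and the bound follows by induction.
\end{proof}

\subsection{Asymptotic Optimality of NPP}\label{sub:opt}

For the converse, assign to every input the smallest power of two $\ell(i)\ge\min\{h_i+2,p\}$. Define $\ell_t$, $I_t$ and $\Gamma$ from these lengths as above.

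\begin{prop}\label{prop:upper}
If a random path $u$ has range $h_i+2$ for each input $i$, and $|u_N|\le pN$, then $\E J(u)\le N(\Gamma+Cr)$.
\end{prop}

\begin{proof}
Put $w^{(1)}=u$. Let $w^{(t+1)}=(w^{(t)})^\sharp$, smoothed at scale $\ell_t$ with $L=N$. All these paths end at $u_N$, and $|u_N|\le N^2/\ell_t$. Smoothing at scale $\ell$ increases a range by at most $2\ell$. So $w^{(t)}$ has range
\[
h_i+2+2(\ell_1+\dots+\ell_{t-1})\le h_i+2+2\ell_t
\]
for input $i$. If $\ell_t<p$, this is at most $3\ell_t$ for all $i\in I_t\setminus I_{t+1}$. Thus Lemma~\ref{lem:select}(c) applies to the set $I_t\setminus I_{t+1}$ at scale $\ell_t$, whether or not $\ell_t<p$.

Write $\ell=\ell_t$ and $w=w^{(t)}$. By Lemma~\ref{lem:select}(a) and (c), and then by \eqref{eq:s3},
\begin{align*}
\E G_\ell^{I_t}(w)&\le\E J^{I_{t+1}}(\Pi_\ell w)+\frac N\ell P_\ell^{I_t}+C\bigl(N+\E\kappa_\ell(w)\bigr)\\
&\le\E G_\ell^{I_{t+1}}(w^{(t+1)})+\frac N\ell\bigl(P_\ell^{I_t}-P_\ell^{I_{t+1}}\bigr)+CN .
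\end{align*}
Since $G_{\ell_t}^I\le G_{\ell_{t+1}}^I$, these inequalities can be chained. The chain starts from $J(u)\le G_{\ell_1}^{I_1}(u)$ and ends with $G_{\ell_r}^\emptyset\le0$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
There are absolute constants $\eps_0>0$ and $C$ with the following property. Let $\eps\le\eps_0$, let $n$ be arbitrary, and let $h\in[0,\infty]^n$ have $r(h)$ distinct entries. Then
\[
\Bigl|V(h)-\alpha\int_1^{\eps^{-2/3}}\Bigl(\sum_{i:\,h_i\ge x}\eps_i^2\Bigr)^{2/3}\frac{dx}x\Bigr|
\le C\eps^{4/3}\min\Bigl\{r(h),\sqrt{\log(1/\eps)}\Bigr\}.
\]
The lower bound on $V(h)$ is attained by a nested planning policy.
\end{thm}

\begin{proof}
Both choices of block lengths take at most $r(h)$ values, and both are within an absolute factor of $\hat h_i$. (In the integral, an ignored input may be given $\ell(i)=1$.) By \eqref{eq:round} and \eqref{eq:Gamma}, both therefore satisfy $\eps^{4/3}\Gamma=\alpha\Lambda(h)+O(r(h)\eps^{4/3})$. The factors $\gamma_\pm^{-1/3}=1+O(\eta)$ do not affect this estimate, since $\eta\log(1/\eps)$ is bounded.

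Propositions~\ref{prop:reduce}(i) and~\ref{prop:upper}, with $N\to\infty$, show that every policy has $1-AC\le\alpha\Lambda(h)+Cr(h)\eps^{4/3}$. Propositions~\ref{prop:reduce}(ii) and~\ref{prop:lower} show that the NPP with a large $N$ has $1-AC\ge\alpha\Lambda(h)-Cr(h)\eps^{4/3}$.

For the bound that is free of $r(h)$, let $K=\exp\sqrt{\log(1/\eps)}$. Round each $h_i$ down and up to the set consisting of $0$, $\infty$ and the powers $1,K,K^2,\dots$ not exceeding $\eps^{-2/3}$. This gives vectors $h^-\le h\le h^+$ with $O(\sqrt{\log(1/\eps)})$ distinct entries. We have $V(h^-)\le V(h)\le V(h^+)$, and $|\Lambda(h^\pm)-\Lambda(h)|\le\eps^{4/3}\log K$ by \eqref{eq:round}. Apply the first bound to $h^\pm$.
\end{proof}

Let $\alpha_0=\E\max_{x\in\R}(\beta_\infty(x)-x^2/2)$. Its value is $0.996\ldots$ \cite{JLM10}.

\begin{cor}\label{cor:common}
If all inputs have the same notice $h\in[1,\infty]$, then
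\[
V(h)=\eps^{4/3}\bigl(\alpha\log\min\{h,\eps^{-2/3}\}+O(1)\bigr)
\qquad\text{and}\qquad V(h)\ge\alpha_0\eps^{4/3}-C\eps^{3/2}.
\]
\end{cor}

\begin{proof}
The first claim is the case $r(h)=1$ of Theorem~\ref{thm:main}. For the second, let $u_k$ maximize $f_k(x)-(x-u_{k-1})^2/2$. This path is $h$-feasible. Since $f_k$ is independent of $u_{k-1}$, \eqref{eq:beta} gives $\E J(u)=N\,\E\max_x(\beta_p(x)-x^2/2)$. The comparison used in \eqref{eq:force}, applied to a single site, bounds this below by $N(\alpha_0-1/(2p))$. Now use Proposition~\ref{prop:reduce}(ii) and let $N\to\infty$.
\end{proof}

\begin{rem}
The savings from no information, current information, one cycle of notice and perfect information are thus
\[
0,\qquad\tfrac12\eps^2,\qquad\Theta(\eps^{4/3}),\qquad\bigl(\tfrac23\alpha+o(1)\bigr)\eps^{4/3}\log(1/\eps),
\]
where the second is the IRP saving of \cite{WCC19}. For $0\le\vartheta\le1$, a notice of $\eps^{-2\vartheta/3}$ cycles captures a share $\vartheta+o(1)$ of the value of perfect information. The loss against perfect information is $O(\eps^{4/3})$ if and only if the notice is at least of order $\eps^{-2/3}$.
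\end{rem}

\begin{rem}
Suppose that inputs carrying a share $\rho$ of the weighted variance are announced at least $\eps^{-2/3}$ cycles ahead, and that the others have bounded notice. Then a share $\rho^{2/3}+o(1)$ of the value of perfect information is obtained. One eighth of the variance yields one quarter of the value. Customers should therefore be asked for early booking in decreasing order of $\omega_i\sigma_i$.

The inputs may also be read as independent forecast revisions for a single demand stream. If a forecast made $x$ cycles ahead explains a share $\rho(x)$ of the variance, then $\Lambda=\eps^{4/3}\int_1^{\eps^{-2/3}}\rho(x)^{2/3}\,dx/x$.
\end{rem}

\section{Service Performance Model}\label{sec:service}

At clearing frequency $1$, the TP has $AWDR=1/2$ and the IRP has $AWDR=(1-\eps^2)/2$ \cite{WCC19}. Advance information improves service by the same amount as it improves cost.

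\begin{thm}\label{thm:service}
The infimum of $AWDR$ over the policies with notice $h$ and clearing frequency $1$ equals $\frac12-\alpha\Lambda(h)$, up to an error bounded as in Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
At frequency $1$ we have $AWDR=AC-1/2$, so Theorem~\ref{thm:main} gives the lower bound. For the upper bound we adjust the NPP to have frequency exactly $1$. With probability $1/2$, apply its rule to the reflected potentials $f_k^i(-x)$ and negate the resulting path. This leaves $\E J$ unchanged and makes the law of the path symmetric.

In the notation of the proof of Proposition~\ref{prop:reduce}(ii), the number of epochs in $(0,N]$ is almost surely $N+1-\lfloor\theta+u_N\rfloor+\lfloor\theta+u_1\rfloor$. Its mean is $N+1-\E(u_N-u_1)=N+1$. Delete the last epoch before $N$. The mean number of epochs becomes $N$, and $\E\Cost_N$ changes by at most $C$, because the cycles have length at most $2$. Take $N$ large.
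\end{proof}

\section{Compound Poisson Model}\label{sec:poisson}

Brownian inputs can decrease, and one may ask whether the saving depends on this. It does not. Let the $Y_i$ be independent compound Poisson processes with positive order sizes that have finite third moments. Let $D_i$ and $\sigma_i^2$ be their means and variances per unit time. Define $T$, $\eps_i$, $\Lambda$ and the normalized input $X$ as before, and write $V^{CP}(h)$ for the value of the notice. We fix the inputs and the weights and let $A_D$ grow, so that $\eps^2$ is proportional to $1/T$.

\begin{thm}\label{thm:CP}
There is a constant $C'$, depending only on the inputs and the weights, such that
\[
|V^{CP}(h)-\alpha\Lambda(h)|\le C'\eps^{4/3}
\]
for all large $A_D$ and all $h\in[0,\infty]^n$.
\end{thm}

\begin{proof}
We use Sakhanenko's theorem \cite{Sa85}: independent centered variables $\chi_j$ can be coupled with independent centered normal variables $\zeta_j$ of the same variances so that
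\[
\E\max_{k\le m}\Bigl|\sum_{j\le k}(\chi_j-\zeta_j)\Bigr|^3\le C\sum_{j\le m}\E|\chi_j|^3 .
\]
In the original time units, apply it to the centered increments of $Y_i$ over $\lceil T\rceil$ equal parts of $[0,T]$. The fluctuations within the parts have bounded third moments, so their maximum has mean $O(T^{1/3})$. Hence $Y_i$ can be coupled with a Brownian input so that
\[
\E\sup_{t\le T}|Y_i(t)-D_it-\sigma_iB_i(t)|\le C'T^{1/3}.
\]

Use this coupling independently for each input and each interval of length $T$. In normalized units, the difference of the two weighted inputs then has expected oscillation at most $C'T^{-2/3}=O(\eps^{4/3})$ on each interval $[j-1,j]$. So any schedule whose cycles have length at most $4$ has the same average cost in the two systems, up to $O(\eps^{4/3})$. Moreover, the piece of an input on $[j-1,j]$ in either system can be simulated from the corresponding piece in the other system and independent randomization.

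The NPP has cycles of length at most $2$ and uses only fully announced pieces. A dispatcher in the compound Poisson system can therefore run it on simulated Brownian inputs. This gives the lower bound on $V^{CP}(h)$.

Conversely, take any policy with notice $h$ in the compound Poisson system. For each even $j\ge2$ such that $(j-1,j+1]$ contains no epoch, insert a clearing at $j$. The new policy has notice $h+1$ and cycles of length at most $4$. Since $X$ is nondecreasing, the load never increases, and on $[j,j+1]$ it falls by at least $X(j)-X(j-1)$. By Chebyshev's inequality, the expected net cost of the insertion at $j$ is at most
\[
\E\bigl(\tfrac12-X(j)+X(j-1)\bigr)_+\le2\eps^2 .
\]
A dispatcher in the Brownian system with notice $h+2$ can simulate the new policy. Thus $V^{CP}(h)\le V(h+2)+C'\eps^{4/3}$. Theorem~\ref{thm:main} and \eqref{eq:round} complete the proof.
\end{proof}

\begin{cor}\label{cor:poisson}
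Let unit orders arrive as a Poisson process of rate $\lambda$, with waiting cost $\omega$, and let $Q=\sqrt{2A_D\lambda/\omega}$. As $Q\to\infty$, the minimal average cost with $h\ge1$ cycles of notice, in the original units, is
\[
\omega\Bigl(Q-\alpha\,Q^{1/3}\log\min\{h,Q^{1/3}\}+O(Q^{1/3})\Bigr),
\]
uniformly in $h$. The ratio of the optimal online cost to the expected offline cost is
\[
1+\frac\alpha3\,Q^{-2/3}\log Q+O(Q^{-2/3}).
\]
\end{cor}

\begin{proof}
By a change of units we may take $\lambda=\omega=1$. Then $\mu T=Q$ and $\eps^2=1/Q$, so the first claim is Theorem~\ref{thm:CP}.

The expected offline cost of serving all orders in $[0,t]$ is subadditive in $t$, so its rate converges. The limit is the minimal average cost with $h=\infty$. Indeed, no policy beats the offline cost on $[0,t]$ by more than one final clearing, and repeating the offline solution on long intervals is a policy. The optimal online cost is $\min_{k\ge1}\{A_D/k+(k-1)/2\}$, with $k$ an integer \cite[Section 3]{LRL26}. This is $Q+O(1)$, and the ratio follows.
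\end{proof}

\begin{rem}
Reversing time turns each clearing into a production run that precedes its demands, and waiting costs into holding costs. Hence Theorem~\ref{thm:CP} with $h=\infty$ also gives the expected optimal cost rate of the continuous-time Wagner--Whitin problem with compound Poisson demand. It is the economic order quantity cost multiplied by $1-\frac23\alpha\,\eps^{4/3}\log(1/\eps)+O(\eps^{4/3})$.
\end{rem}

\section{Conclusions}\label{sec:concl}

We first determined the value of advance information for the average cost of a clearing system with several inputs. Each time scale between one cycle and $\eps^{-2/3}$ cycles contributes in proportion to the $2/3$ power of the variance that is visible at that scale. A nested planning policy collects these contributions, and no policy collects substantially more. Second, we showed that the same law governs delay at a fixed frequency, and that it holds for compound Poisson orders.

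The results are asymptotic in $\eps$, and we have not tried to make the constants in the error terms small. We know no closed form for $\alpha$. Further questions include the exact order of the value for notices much shorter than one cycle, and the effect of vehicle capacities.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Here paths are indexed by $0,\dots,M$ and may have any endpoints. For a deterministic path $g$, let $F_M^g$ be defined from the potentials $f_k(g_k+\cdot)-f_k(g_k)$. By \eqref{eq:beta}, it has the same law as $F_M$. Let $F_M^+$ and $F_M^-$ be the supremum and infimum of $F_M$ on $[0,M]^2$, and put $O_M=\E(F_M^+-F_M^-)$. Since $\E F_M^-\le P_M\le\E F_M^+$, it suffices to prove
\begin{equation}\label{eq:goal}
\|F_M^\pm-\E F_M^\pm\|_q\le CqM\qquad\text{and}\qquad O_M\le CM .
\end{equation}
Steps 2 and 3 adapt arguments of \cite{DEHP24,DEP25,OPW25}.

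\emph{Step 1: fluctuations are controlled by heights.} By \eqref{eq:beta} and the Gaussian bounds, the variable $\Xi=\max_k\sup_x|f_k(x)|/(1+|x|)$ has moments of all orders, bounded uniformly in $p$ and $I$. Consider a path with endpoints in $[0,M]$ that does at least as well as the straight line. The energy is quadratic, so the path satisfies $\max_k|u_k|\le C_M(1+\Xi)$. Thus maximizers exist and have all moments, $F_M$ is continuous, and $O_1,O_2\le C$.

Let $F$ be one of $F_M(0,0)$, $F_M^+$ and $F_M^-$. Suppose that $\hat U_k$ bounds $|u_k|$ for all maximizers and all the endpoint pairs involved in $F$. Then
\begin{equation}\label{eq:poincare}
\|F-\E F\|_q\le C\sqrt q\,\Bigl\|\sum_k\hat U_k\Bigr\|_q^{1/2}.
\end{equation}
To prove this, restrict the endpoints to a finite set, and restrict the deviations from the straight line to a finite set containing zero. Then $F$ becomes a piecewise affine function of a standard Gaussian vector. Almost everywhere, $|\nabla F|^2$ is the variance of $H(u)$ for an active path $u$, which is at most $\sum_k|u_k|$. The Gaussian Poincar\'e inequality \cite{Pi86} gives $\|F-\E F\|_q\le C\sqrt q\,\|\,|\nabla F|\,\|_q$. As the finite sets increase to dense sets, the values converge and the limit points of active paths are maximizers. The bound in terms of $\Xi$ justifies passing to the limit.

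\emph{Step 2: heights are controlled by fluctuations.} Let $U_k$ be the largest $|u_k|$ among the maximizers for $F_M(0,0)$, and put $U=\max_k\|U_k\|_q<\infty$. Fix $0<k<M$. Let $g$ vanish at $0$ and $M$, equal $k(M-k)/M$ at $k$, and be linear in between. For paths with zero endpoints, $\En(u-g)=\En(u)-u_k+\En(g)$. Also $\En(g)\le M/8$, and $H(g)$ has variance at most $M^2$. If $u$ is a maximizer, using $u-g$ in the shifted problem gives
\[
u_k\le F_M^g(0,0)-F_M(0,0)+H(g)+M/8 .
\]
The same argument with $-g$ bounds $-u_k$. By \eqref{eq:poincare}, $U\le C\sqrt{qMU}+C\sqrt q\,M$. Hence $U\le CqM$.

\emph{Step 3: all endpoints at once.} For any two paths, $J(u\vee w)+J(u\wedge w)\ge J(u)+J(w)$. Let $u$ be a maximizer for $(a,b)\in[0,M]^2$, and let $w$ be one for $(0,0)$. Then $u\wedge w$ is also a maximizer for $(0,0)$, so $u_k\ge-U_k$. Comparison with $(M,M)$ gives $u_k\le M+U_k'$ in the same way, where $U_k'$ has the law of $U_k$. So we may take $\hat U_k=M+U_k+U_k'$, for which $\|\hat U_k\|_q\le CqM$. Now \eqref{eq:poincare} proves the first part of \eqref{eq:goal}.

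\emph{Step 4: the expected oscillation.} For integers $i,j$, let $F_{ij}^\pm$ be the supremum and infimum of $F_M$ on $(iM,jM)+[0,M]^2$. If $g$ is the straight line from $iM$ to $jM$, then
\[
F_M(iM+a,jM+b)=F_M^g(a,b)+H(g)-\tfrac12(j-i)^2M-(j-i)(b-a).
\]
By Step 3, the variable $\delta_{ij}=|F_{ij}^+-\E F_M^+|+|F_{ij}^--\E F_M^-|$ therefore satisfies $\|\delta_{ij}\|_2\le CM(1+i^2+j^2)$.

Let $u$ attain $F_{4M}^+$, and put $x=u_M$ and $y=u_{3M}$. For any other endpoints in $[0,4M]$, we can keep the middle half of $u$ and reoptimize its first and last quarters. Hence
\[
F_{4M}^+-F_{4M}^-\le\osc_{a\in[0,4M]}F_M(a,x)+\osc_{b\in[0,4M]}\tilde F_M(y,b),
\]
where $\tilde F_M$ refers to the last quarter. On the event $\lfloor x/M\rfloor=j$, the first term is at most $O_M+\sum_{i=0}^3\delta_{ij}$. Step 3 with $q=8$ shows that this event has probability at most $C(1+|j|)^{-8}$. By the Cauchy--Schwarz inequality, the first term has mean at most
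\[
O_M+CM\sum_{j\in\Z}(1+j^2)(1+|j|)^{-4}\le O_M+CM .
\]
The second term is treated in the same way. Thus $O_{4M}\le2O_M+CM$, that is,
\[
\frac{O_{4M}}{4M}\le\frac12\cdot\frac{O_M}M+C .
\]
Since $O_1,O_2\le C$, we conclude that $O_M\le CM$ for every power of two $M$.
\end{proof}

\end{document}
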